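\documentclass[12pt]{article}

\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{condition}{Condition}
\newenvironment{proof}{\noindent{\bf Proof\ }}{\hfill$\Box$\par\medskip}

\newcommand{\ep}{{\mathbb E}}
\newcommand{\re}{{\mathbb R}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\cov}{\operatorname{Cov}}

\begin{document}

\title{Monotonicity of conditional entropy power\\
under the FKG lattice condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that the entropy power inequality of Artstein, Ball, Barthe and Naor
holds, in conditional form, for any number of real random variables whose joint
density satisfies the FKG lattice condition. Equality holds only for independent
normals. If the variances and the joint entropy are finite, it follows that the
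entropy power per summand of a sum of $k$ of the variables, conditioned on the
others and averaged over all choices, is non-decreasing in $k$. The main step is
an Efron--Stein inequality for increasing functions of a sum of such variables.
\end{abstract}

Write $H$ for differential entropy, in nats, and $N=e^{2H}$ for entropy power.
Throughout, $X_1,\ldots,X_n$ are real random variables, $n\geq 2$, and
$S=X_1+\cdots+X_n$. Artstein, Ball, Barthe and Naor \cite{abbn} proved the
following.

\begin{theorem}\label{thm:abbn}
If the $X_i$ are independent, with densities and finite variances, then
$$ (n-1)N(S)\geq\sum_{i=1}^n N(S-X_i). $$
\end{theorem}

The case $n=2$ is the Entropy Power Inequality of Shannon \cite{shannon} and Stam
\cite{stam}. For identically distributed summands, that case shows that the
entropy of the normalised sum cannot decrease when $n$ is doubled. Theorem
\ref{thm:abbn} shows that it cannot decrease at any step, which had long been an
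open problem. The original proof, and the simpler ones in \cite{mb,tv}, perturb
the variables by normal noise and apply a variance inequality for product
measures. One form of this inequality is due to Efron and Stein \cite{es}.

\begin{lemma}\label{lem:es}
If $U$ is a square integrable function of independent $X_1,\ldots,X_n$, then
$$ \var U\leq\sum_{i=1}^n\ep\var(U\,|\,X_j,\ j\neq i). $$
\end{lemma}

For dependent pairs, Takano \cite{takano} gave conditions under which Shannon's
inequality survives. Johnson \cite{johnson} proposed conditioning the entropies
on the right, and proved that $N(X+Y)\geq N(X|Y)+N(Y|X)$ when the score functions
stay non-negatively correlated under normal perturbation. Rioul \cite{rioul}
unified these approaches. Recently Madiman, Melbourne and Roberto \cite{mmr}
obtained
\begin{equation}\label{eq:mmr}
N(S)\geq\sum_{i=1}^n N(X_i\,|\,X_j,\ j\neq i),
\end{equation}
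and its version for random vectors, for log-supermodular joint densities with
finite second moments and entropies. In all these results the summands on the
right do not overlap, as in Shannon's inequality.

We prove the corresponding extension of Theorem \ref{thm:abbn}. Our hypothesis is
the lattice condition of Fortuin, Kasteleyn and Ginibre \cite{fkg}, also called
log-supermodularity or MTP$_2$. Here $\wedge$ and $\vee$ denote the
coordinatewise minimum and maximum.

\begin{condition}\label{cond:fkg}
The vector $X=(X_1,\ldots,X_n)$ has a density $p$ such that
$p(x)p(y)\leq p(x\wedge y)p(x\vee y)$ for all $x,y\in\re^n$.
\end{condition}

This covers independent variables with densities, ferromagnets with continuous
spins in any external field, and Markov chains with totally positive transition
densities; see \cite{kr}. It places no limit on the strength of the dependence.
Theorem \ref{thm:main} below shows that under Condition \ref{cond:fkg}, if $H(S)$
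is finite,
\begin{equation}\label{eq:main}
(n-1)N(S)\geq\sum_{i=1}^n N(S-X_i\,|\,X_i).
\end{equation}
For independent variables this is Theorem \ref{thm:abbn}, and for $n=2$ it is
the inequality considered by Johnson. Iterating it gives a chain of $n-1$
inequalities (Corollary \ref{cor:mono}), and (\ref{eq:mmr}) compares the two ends
of this chain.

The obstacle is that Lemma \ref{lem:es} is false under Condition \ref{cond:fkg}.
It already fails for $U=S$ when the variables are positively correlated normals.
We therefore change what is held fixed when $X_i$ is resampled: we fix the
conditional quantile of $S$, and not the other variables. (Graham and Grimmett
\cite{gg} make a related change in defining influences for monotonic measures.)
We show that the resulting variances bound mutual informations, and then prove
the Efron--Stein inequality for them. Neither Fisher information nor normal
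perturbation is needed.

From now on $X$ has a density. Write $q_i(x,u)$, for $0<u<1$, for the
$u$-quantile of $S$ given $X_i=x$. For a non-decreasing function $\varphi$, define
$$ K_i(\varphi)=\int_0^1\var\,\varphi\big(q_i(X_i,u)\big)\,du. $$
If the variables are independent, this is the $i$th term of Lemma \ref{lem:es}
for $U=\varphi(S)$. Let $F$ be the distribution function of $S$, let $\Phi$ be
that of a standard normal, and put $\varphi_*=\Phi^{-1}\circ F$ and
$r=F^{-1}\circ\Phi$, where $F^{-1}$ is the quantile function. Then
$G=\varphi_*(S)$ is standard normal and $S=r(G)$ almost surely. We write $I$ for
mutual information. When $x$ is a value of $X_i$, `almost every $x$' refers to
the law of $X_i$.

Our first lemma rests on the concavity of entropy under averaging of quantile
functions \cite{mccann,ac}. Changes of variable of this kind are also used in
Rioul's proof of Shannon's inequality \cite{rioul2}.

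\begin{lemma}\label{lem:info}
Let $v=1-K_i(\varphi_*)$. Then $v>0$ and $e^{-2I(S;X_i)}\leq v$. If equality
holds, there is a function $m$ such that, for almost every $x$ and all $u$,
$$ \varphi_*(q_i(x,u))=m(x)+\sqrt v\,\Phi^{-1}(u). $$
\end{lemma}

\begin{proof}
The quantile function of $G$ given $X_i=x$ is $\psi_x(u)=\varphi_*(q_i(x,u))$.
Put $\psi(u)=\ep\psi_{X_i}(u)$. Since $\ep G^2=1$, we have $v=\int_0^1\psi^2$.
The conditional law of $S$ has no atoms, so neither does that of $G$. Hence
$\psi_x$ and $\psi$ are strictly increasing, and $v>0$.

If $I(S;X_i)=I(G;X_i)$ is infinite, the inequality is strict. Otherwise $G$ has a
conditional density $f_x$, and $\psi_x'(u)=1/f_x(\psi_x(u))$ almost everywhere.
Let $g$ and $\Phi_v$ be the density and distribution function of a centred normal
of variance $v$. Since $-\int_0^1\log g(\psi)=\frac12\log(2\pi ev)$,
$$ I(S;X_i)=\frac12\log(2\pi e)-\ep\int_0^1\log\psi_{X_i}'
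=-\frac12\log v-\ep\int_0^1\log\big(\psi_{X_i}'\,g(\psi)\big). $$
By Fatou's lemma $\ep\psi_{X_i}'\leq\psi'$ almost everywhere. As
$\Phi_v\circ\psi$ is increasing with values in $[0,1]$,
$$ \ep\int_0^1\psi_{X_i}'\,g(\psi)\leq\int_0^1(\Phi_v\circ\psi)'\leq1. $$
Jensen's inequality now gives $I(S;X_i)\geq-\frac12\log v$.

Equality requires $\psi_x'\,g(\psi)=1$ almost everywhere. Then
$(\Phi_v\circ\psi)'\geq1$ almost everywhere, so $\Phi_v\circ\psi$ is the
identity. Thus $\psi=\sqrt v\,\Phi^{-1}$, and $\psi_x'=\psi'$ almost everywhere.
It follows that $\psi_x-\psi$ is non-decreasing. Its increments have mean zero
over $x$, so it is constant for almost every $x$.
\end{proof}

It remains to show that $\sum_iK_i(\varphi_*)\geq1$. We need two facts about
close pairs of points. For a finite measure $\nu$ on $\re$ and $d>0$, write
$$ Q_d(\nu)=(\nu\otimes\nu)\{(s,t):|s-t|<d\}, $$
and write $Q_d(\nu;A)$ for the same quantity with $\nu$ restricted to $A$. The
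next lemma is a variant of the small ball inequalities of \cite{ay,sw}, and is
proved by the variational method of \cite{ms}.

\begin{lemma}\label{lem:shift}
Let $\nu_1,\nu_2$ be finite measures without atoms, and let $J$ be an interval of
length $d$. Then
$$ 2(\nu_1\otimes\nu_2)\{(s,t):t-s\in J\}\leq Q_d(\nu_1)+Q_d(\nu_2). $$
\end{lemma}

\begin{proof}
Each line $\{t-s=c\}$ is null for the three product measures. So we may take $J$
to be open, and by weak approximation it is enough to prove the inequality for
measures on a given finite set.

The right side minus the left is then a quadratic form in the masses. Take a pair
$(\nu_1,\nu_2)$ which minimises it subject to the combined mass being $1$, and
call the minimum $\theta$. At each point of positive mass, half the partial
derivative of the form equals $\theta$. That is,
\begin{align*}
\theta&=\nu_1\big((s-d,s+d)\big)-\nu_2(s+J) &&\mbox{if }\nu_1\{s\}>0,\\
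\theta&=\nu_2\big((t-d,t+d)\big)-\nu_1(t-J) &&\mbox{if }\nu_2\{t\}>0.
\end{align*}
Let $M>0$ be the largest mass that either measure gives to an open interval of
length $d$. Choose an atom of that measure in that interval. In the corresponding
equation the first term is at least $M$ and the second is at most $M$. Hence
$\theta\geq0$.
\end{proof}

\begin{lemma}\label{lem:cover}
Let $d_1,\ldots,d_k>0$, and let $\nu$ be a finite measure without atoms, carried
by an interval of length $\ell=d_1+\cdots+d_k$. Then
$$ \sum_{j=1}^kQ_{d_j}(\nu)\geq\nu(\re)^2. $$
\end{lemma}

\begin{proof}
We may assume that the interval is $[0,\ell]$ and that $d_1$ is the largest of
the $d_j$. Put $P(J)=(\nu\otimes\nu)\{t-s\in J\}$, so that
$$ \nu(\re)^2=Q_{d_1}(\nu)+2P([d_1,\ell]). $$
For $j\geq2$ let $c_j=d_1+\cdots+d_{j-1}$. The intervals $J_j=[c_j,c_j+d_j]$
cover $[d_1,\ell]$, and so do their reflections $J_j'=\ell+d_1-J_j$. It is
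therefore enough to show that $P(J_j)+P(J_j')\leq Q_{d_j}(\nu)$.

Let $s,t\in[0,\ell]$. If $t-s\in J_j$, then $s\leq\ell-c_j$ and $t\geq c_j$. If
$t-s\in J_j'$, then $t-s\geq\ell-c_j$ because $d_1\geq d_j$, so $s\leq c_j$ and
$t\geq\ell-c_j$. Lemma \ref{lem:shift} gives
\begin{align*}
2P(J_j)&\leq Q_{d_j}(\nu;[0,\ell-c_j])+Q_{d_j}(\nu;[c_j,\ell]),\\
2P(J_j')&\leq Q_{d_j}(\nu;[0,c_j])+Q_{d_j}(\nu;[\ell-c_j,\ell]).
\end{align*}
Add these, and use $Q_d(\nu;[0,c])+Q_d(\nu;[c,\ell])\leq Q_d(\nu)$ with $c=c_j$
and with $c=\ell-c_j$.
\end{proof}

Fix a bounded continuous non-decreasing function $\varphi$. Let $\nu=d\varphi$ be
its Stieltjes measure, and put $\mu=\nu\otimes\nu$. For $d>0$ define
$$ \alpha_d(y)=\mu\{|s-t|<d,\ s\vee t\leq y\},\qquad
\beta_d(y)=\mu\{|s-t|<d,\ s\wedge t\leq y\}. $$
These will serve as Kantorovich potentials for a shift by $d$. We have
\begin{align}
\alpha_d(y)-\beta_d(y')={}&\mu\{|s-t|<d,\ s\wedge t>y',\ s\vee t\leq y\}
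\nonumber\\
&-\mu\{|s-t|<d,\ s\wedge t\leq y',\ s\vee t>y\}.\label{eq:ab}
\end{align}
Call the last set $E_2$. Let $E_1=\{(s,t)\in(y',y]^2:|s-t|\geq d\}$ if $y>y'$,
and $E_1=(y,y']^2$ otherwise. Then
\begin{equation}\label{eq:gap}
\Delta_d(y,y'):=\big(\varphi(y)-\varphi(y')\big)^2-\alpha_d(y)+\beta_d(y')
=\mu(E_1)+\mu(E_2)\geq0.
\end{equation}

For $x,x'\in\re^n$, write $S(x)=x_1+\cdots+x_n$ and $f(x)=\varphi(S(x))$, and
define the bounded functions
\begin{align*}
L(x,x')&=\sum_{i\,:\,x_i>x_i'}
\Big(\alpha_{x_i-x_i'}(S(x))-\beta_{x_i-x_i'}(S(x'))\Big),\\
\Xi(x,x')&=L(x,x')+L(x',x)-\big(f(x)-f(x')\big)^2.
\end{align*}
Suppose that $x\geq x'$ in every coordinate. Then $L(x',x)=0$. The positive
differences $d_i=x_i-x_i'$ add up to the length of $A=(S(x'),S(x)]$. So in each
term of $L(x,x')$ the set $E_2$ is empty, and by (\ref{eq:ab}) that term equals
$Q_{d_i}(\nu;A)$. Lemma \ref{lem:cover} shows that
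\begin{equation}\label{eq:comp}
\Xi(x,x')\geq0\qquad\mbox{whenever }x\geq x'.
\end{equation}

For incomparable pairs $\Xi$ can be negative, and we have to average. As in the
duplicate variable arguments of statistical mechanics \cite{ginibre,sheffield},
we take two copies of the system and condition on their minimum and maximum. We
then duplicate the conditioned system in its turn. This squares its weights, and
reduces the problem to (\ref{eq:comp}).

For $a\leq b$ in $\re^n$, call $B=\prod_i\{a_i,b_i\}$ a \emph{box}. Its dimension
is the number of $i$ with $a_i<b_i$, and the point opposite to $x\in B$ is
$x^B=a+b-x$. Call a function $w\geq0$ on $B$ \emph{admissible} if $w(x)=w(x^B)$
and $w(x)w(y)\leq w(x\wedge y)w(x\vee y)$ for all $x,y\in B$. The map
$x\mapsto x^B$ exchanges $\wedge$ and $\vee$. Hence if $w\geq0$ satisfies the
lattice inequality on $B$, then $x\mapsto w(x)w(x^B)$ is admissible.

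\begin{lemma}\label{lem:box}
For every box $B$ and every admissible $w$ on $B$,
$$ D_B(w):=\sum_{x\in B}w(x)\,\Xi(x,x^B)\geq0. $$
\end{lemma}

\begin{proof}
We use induction on the dimension. In dimension $0$ the sum vanishes, so suppose
that the dimension is positive. The admissible probability mass functions on $B$
form a compact set. Let $w$ minimise $D_B$ on this set, and suppose that
$D_B(w)=-c<0$. Let $Y,Y'$ be independent with law $w$. We claim that
\begin{equation}\label{eq:double}
D_B(w)\geq2\,\ep\,\Xi(Y,Y').
\end{equation}
For each $i$ with $d_i=b_i-a_i>0$, put
$$ \gamma_i=\ep\big[\alpha_{d_i}(S(Y));\,Y_i=b_i\big]
-\ep\big[\beta_{d_i}(S(Y));\,Y_i=a_i\big]. $$
Since $Y^B$ has the same law as $Y$, we have
$\ep L(Y,Y^B)=\ep L(Y^B,Y)=\sum_i\gamma_i$. For the same reason $Y_i$ takes each
of its two values with probability $\frac12$, so
$\ep L(Y,Y')=\ep L(Y',Y)=\frac12\sum_i\gamma_i$. Finally,
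$$ \ep\big(f(Y)-f(Y^B)\big)^2\leq4\var f(Y)=2\,\ep\big(f(Y)-f(Y')\big)^2. $$
Together these prove (\ref{eq:double}).

Any two points $y,y'\in B$ are opposite in exactly one box $C\subseteq B$, the
one with corners $y\wedge y'$ and $y\vee y'$. Therefore
$$ \ep\,\Xi(Y,Y')=\sum_{C\subseteq B}D_C(w_C),\qquad w_C(y)=w(y)w(y^C), $$
and each $w_C$ is admissible on $C$. The terms with $C\neq B$ are non-negative by
induction. Also $w_B=w^2$, and minimality gives $D_B(w^2)\geq-c\sum_yw(y)^2$.
Thus (\ref{eq:double}) implies that $-c\geq-2c\sum_yw(y)^2$, or
$$ \sum_{y\in B}w(y)^2\geq\frac12. $$
On the other hand $w(y)=w(y^B)$ and $y\neq y^B$, so $w\leq\frac12$. Hence $w$
gives mass $\frac12$ to each of two opposite points. Their minimum and maximum
are $a$ and $b$, so the lattice inequality gives $w(a)w(b)\geq\frac14$, and the
two points are $a$ and $b$. But then $D_B(w)=\Xi(b,a)\geq0$ by (\ref{eq:comp}),
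a contradiction.
\end{proof}

We can now prove the substitute for Lemma \ref{lem:es}. We keep a remainder term
in order to identify the case of equality later. Let $X'$ be an independent copy
of $X$, and put
$$ R_i(\varphi)=\ep\left[\int_0^1\Delta_{X_i-X_i'}
\big(q_i(X_i,u),q_i(X_i',u)\big)\,du\,;\ X_i>X_i'\right]\geq0. $$

\begin{proposition}\label{prop:es}
If Condition \ref{cond:fkg} holds, then for every bounded continuous
non-decreasing $\varphi$,
$$ \var\varphi(S)+\sum_{i=1}^nR_i(\varphi)\leq\sum_{i=1}^nK_i(\varphi). $$
\end{proposition}

\begin{proof}
Change variables from $(x,x')$ to $a=x\wedge x'$, $b=x\vee x'$ and the position
of $x$ in the box $B$ with corners $a,b$. This gives
$$ \ep\,\Xi(X,X')=\int_{a<b}\ \sum_{x\in B}p(x)p(x^B)\,\Xi(x,x^B)\,da\,db. $$
By Condition \ref{cond:fkg} the weights $p(x)p(x^B)$ are admissible, so the
integrand is non-negative by Lemma \ref{lem:box}. In other words,
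$$ \ep L(X,X')\geq\var\varphi(S). $$
Since $X_i$ has no atoms,
$$ K_i(\varphi)=\ep\left[\int_0^1
\big(\varphi(q_i(X_i,u))-\varphi(q_i(X_i',u))\big)^2du\,;\ X_i>X_i'\right]. $$
Condition on $(X_i,X_i')$, and put $d=X_i-X_i'$. The conditional means of
$\alpha_d(S(X))$ and $\beta_d(S(X'))$ are $\int_0^1\alpha_d(q_i(X_i,u))\,du$ and
$\int_0^1\beta_d(q_i(X_i',u))\,du$. By (\ref{eq:gap}), the $i$th term of
$L(X,X')$ therefore has mean $K_i(\varphi)-R_i(\varphi)$.
\end{proof}

\begin{theorem}[Conditional Artstein--Ball--Barthe--Naor Inequality]
\label{thm:main}
If Condition \ref{cond:fkg} holds, then
\begin{equation}\label{eq:mi}
\sum_{i=1}^ne^{-2I(S;X_i)}\leq n-1,
\end{equation}
with equality if and only if $X_1,\ldots,X_n$ are independent and normal. In
particular, if $H(S)$ is also finite, then
$$ (n-1)N(S)\geq\sum_{i=1}^nN(S-X_i\,|\,X_i), $$
with the same cases of equality.
\end{theorem}

\begin{proof}
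For $T>0$ let $\varphi_T=(-T)\vee(\varphi_*\wedge T)$. This function is bounded,
continuous and non-decreasing. Truncation does not increase variance, so
$K_i(\varphi_T)\leq K_i(\varphi_*)$, and Proposition \ref{prop:es} gives
\begin{equation}\label{eq:trunc}
\var\varphi_T(S)+\sum_iR_i(\varphi_T)\leq\sum_iK_i(\varphi_*).
\end{equation}
As $T\to\infty$ we have $\var\varphi_T(S)\to1$, so $\sum_iK_i(\varphi_*)\geq1$.
Summing the inequalities of Lemma \ref{lem:info} proves (\ref{eq:mi}). The second
form follows because $H(S-X_i\,|\,X_i)=H(S)-I(S;X_i)$.

For independent normals $e^{-2I(S;X_i)}=1-\var X_i/\var S$, and equality holds.
Conversely, suppose that equality holds in (\ref{eq:mi}). Then
$\sum_iK_i(\varphi_*)=1$, and there is equality in Lemma \ref{lem:info} for
each~$i$.

We first show that $X_i$ is independent of $S-X_i$. The measures $d\varphi_T$
increase with $T$, and the sets in (\ref{eq:gap}) do not depend on $\varphi$. So
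$R_i(\varphi_T)$ is non-decreasing in $T$, and by (\ref{eq:trunc}) it vanishes
for every $T$. Call $y$ regular if $F(y-\epsilon)<F(y)<F(y+\epsilon)$ for all
$\epsilon>0$. Almost surely $S$ is regular, and hence so is $q_i(x,u)$ for almost
every $(x,u)$. Let $y,y'$ be regular, let $d>0$, and take $\varphi=\varphi_T$
with $T$ large. If $y-y'>d$ or $y<y'$, then $\mu(E_1)>0$. If $0\leq y-y'<d$, then
$\mu(E_2)>0$. The vanishing of every $R_i(\varphi_T)$ therefore implies that
\begin{equation}\label{eq:shift}
q_i(x,u)-q_i(x',u)=x-x'\qquad\mbox{for almost every }(x,x',u).
\end{equation}
This says that the conditional law of $S-X_i$ given $X_i=x$ does not depend
on~$x$.

Next we show that $X_i$ is normal. By Lemma \ref{lem:info}, $G$ is the sum of
$m(X_i)$ and an independent variable. Independent summands of a normal variable
are normal or constant, by Cram\'er's theorem \cite{cramer}, so this applies to
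$m(X_i)$. Since $S=r(G)$, equation (\ref{eq:shift}) shows that for almost every
pair $x>x'$,
$$ r(m(x)+z)-r(m(x')+z)=x-x'\qquad\mbox{for almost every }z\in\re. $$
As $r$ is non-decreasing, we deduce that $m(x)>m(x')$ and that
$$ \lim_{z\to\infty}\frac{r(z)}{z}=\frac{x-x'}{m(x)-m(x')}. $$
The left side does not depend on $(x,x')$. So $X_i$ is almost surely an affine
function of $m(X_i)$, and since it has a density it is normal.

In particular the variances are finite, and $\sum_{j\neq i}\cov(X_i,X_j)=0$ for
each $i$. Condition \ref{cond:fkg} implies that the variables are associated,
meaning that square integrable increasing functions of them have non-negative
covariance \cite{kr}. Hence $\cov(X_i,X_j)=0$ for all $i\neq j$. Uncorrelated
associated variables are independent \cite{newman}.
\end{proof}

Condition \ref{cond:fkg} is preserved by conditioning on some of the variables,
so the theorem can be iterated. For non-empty $A\subseteq\{1,\ldots,n\}$, write
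$S_A=\sum_{i\in A}X_i$ and $N_A=N(S_A\,|\,X_j,\ j\notin A)$.

\begin{corollary}[Monotonicity]\label{cor:mono}
Suppose that Condition \ref{cond:fkg} holds, that the variances are finite, and
that $H(X)$ is finite. Then
$$ a_k=\binom nk^{-1}\sum_{|A|=k}\frac{N_A}{k} $$
satisfies $a_1\leq a_2\leq\cdots\leq a_n$. If the variables are also
exchangeable, then
$$ H\left(\left.\frac{X_1+\cdots+X_k}{\sqrt k}\,\right|\,
X_{k+1},\ldots,X_n\right) $$
is non-decreasing in $k$.
\end{corollary}

\begin{proof}
All the entropies are finite. They are bounded above using the variances, and
below by one of the numbers $H(X_i\,|\,X_j,\ j\neq i)$. Let $|A|=k\geq2$, and
write $Z=(X_j)_{j\notin A}$. Apply (\ref{eq:mi}) to the conditional law of
$(X_i)_{i\in A}$ given $Z=z$. Averaging over $z$ and using Jensen's inequality,
$$ \sum_{i\in A}\frac{N_{A\setminus\{i\}}}{N_A}
=\sum_{i\in A}e^{-2I(S_A;X_i|Z)}\leq k-1. $$
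Multiply by $N_A$ and sum over $A$ to obtain
$$ (k-1)\sum_{|A|=k}N_A\geq(n-k+1)\sum_{|A|=k-1}N_A. $$
Since $k\binom nk=(n-k+1)\binom n{k-1}$, this says that $a_k\geq a_{k-1}$. For
exchangeable variables the displayed entropy equals $\frac12\log a_k$.
\end{proof}

The inequality $a_1\leq a_n$ is (\ref{eq:mmr}). For independent and identically
distributed variables, the corollary is the monotonicity of entropy in the
Central Limit Theorem.

Theorem \ref{thm:main} does need a hypothesis on the dependence. For jointly
normal variables with unit variances and common correlation $\rho$, the left side
of (\ref{eq:mi}) is $(n-1)(1-\rho)$. So the inequality fails for every $\rho<0$.

The conditioning in (\ref{eq:main}) cannot be dropped either, even for $n=3$. Let
$V,V'$ be uniform on $\{0,1\}$ and let $Z_1,Z_2,Z_3$ be standard normal, all
independent. Put
$$ X_1=V+\epsilon Z_1,\qquad X_2=V+\epsilon Z_2,\qquad X_3=2V'+\epsilon Z_3. $$
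Up to factors depending on one coordinate, the joint density is
$1+\exp((x_1+x_2-1)/\epsilon^2)$. This is a log-convex function of $x_1+x_2$, so
Condition \ref{cond:fkg} holds. As $\epsilon\to0$, the entropy of each sum equals
the entropy of its discrete part plus that of its normal part, up to $o(1)$.
After division by $2\pi e\epsilon^2$, the entropy powers of $S$, $X_1+X_2$,
$X_1+X_3$ and $X_2+X_3$ therefore tend to $24$, $8$, $32$ and $32$. Since
$48<72$, the inequality of Theorem \ref{thm:abbn} fails for small $\epsilon$.

For independent variables, Madiman and Barron \cite{mb} allow an arbitrary family
of subsets on the right of Theorem \ref{thm:abbn}. Under Condition
\ref{cond:fkg} we have treated only the family of all subsets of a given size.
The proof of (\ref{eq:double}) uses the fact that a single coordinate takes just
two values on a box, and this fails for the sum of a block of coordinates. We do
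not know whether the conditional inequality holds for every family, or whether
Theorem \ref{thm:main} extends to random vectors or to all associated variables.

\end{document}
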